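# A Damped Newton Algorithm without Uniform Nonsingularity: Convergence and Smoothed Complexity under a Determinant Sign Condition

Claude

*Autonomous unpublished manuscript*

An explicit step size is given for the unmodified Newton direction of a $C^3$ system $F(z)=0$, in particular of a KKT system. The analysis takes place on a bounded component of a level set of $\|F\|$, with starting points far enough below the level and small enough damping parameters. If the Jacobian determinant has one strict sign almost everywhere, the residual tends to zero from almost every such starting point, and convergence is quadratic at a nondegenerate limit. For monotone systems, and for KKT systems with uniformly independent constraint gradients and positive semidefinite reduced Hessian, a small random perturbation of a nonsingular starting point gives residual $\epsilon$ with probability $1-\delta$ in $O(\delta^{-2}\epsilon^{-2})$ iterations. The constant is polynomial in the dimension and the data, and it involves the inverse Jacobian only at the starting point. The bound extends to KKT systems of arbitrary inertia under a local sign condition, with a factor that counts solutions of perturbed systems. A monotone cubic example shows that step sizes which never increase the residual cannot achieve this.

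## 1. Introduction

Liu et al. [1] proposed a variant of the filter method of Fletcher and Leyffer [2] in which the whole Karush-Kuhn-Tucker (KKT) residual replaces the constraint violation. Their aim was a globally and rapidly convergent method that solves only the Newton equation of the KKT system and then chooses a step size. They assume positive definiteness on the null space of the constraints, but their estimates [1, (3.1)] use it uniformly. When no step is accepted, they call an unspecified restoration phase. That phase has to reduce the KKT residual, which is the original task. This raises the question of what step sizes alone can achieve when the Newton matrix is not uniformly invertible.

The known evidence is mostly negative. Powell [3] showed that Newton's method with a line search can converge to a singular point that is not stationary for the residual, and Byrd et al. [4] analyzed this failure. Mascarenhas [5] gave related examples for minimization, and Jarre and Toint [6] gave strictly convex ones. The classical bounds for damped Newton methods require a bounded inverse Jacobian on a level set; see Boyd and Vandenberghe [7, Section 10.3] and Polyak and Tremba [8]. Hanzely et al. [9] use a condition of self-concordance type instead. Monteiro and Svaiter [10] and Mishchenko [11] avoid such conditions for monotone and convex problems, respectively, by regularizing the matrix, which changes the direction. Möller [12] recently studied a line search for the Lagrange-Newton direction experimentally.

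More is known in continuous time. Branin [13] and Smale [14] continued Newton trajectories through singular points by using the sign of the determinant. Hirsch and Smale [15] obtained discrete algorithms under sign conditions by repeating a run with shorter steps when it fails; how short the steps must be depends on the path. Shub and Smale [16] constructed generally convergent iterations for complex polynomial systems. Continuation methods [17] follow the same trajectories with the help of corrector directions.

We give a single forward iteration with no regularization, corrector, restart, or restoration phase. For a $C^3$ system on a bounded component of a residual level set, we prove the following.

1. If the determinant has one strict sign almost everywhere, the residual tends to zero from almost every starting point far enough below the level (Theorem 3.4).
2. Suppose the system is monotone, or is a KKT system with uniformly independent constraint gradients and positive *semidefinite* reduced Hessian. Then the smoothed iteration complexity is polynomial (Theorem 3.12). Here "smoothed" is meant in the spirit of Spielman and Teng [18], but only the starting point is perturbed. The Jacobian must be invertible there. It may be singular at the solution and on hypersurfaces that have to be crossed.
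3. For KKT systems of arbitrary inertia, a sign condition near the initial value of $F$ suffices if negative steps are allowed. The bound is then also quadratic in the number of solutions of certain perturbed systems (Theorem 3.11).
4. For a monotone cubic system in two variables, every choice of step sizes with nonincreasing residual fails on an open set (Theorem 4.1).

To our knowledge, these are the first polynomial bounds for the unmodified Newton direction on these classes of systems. The exponents are large and the parameters depend on problem constants, so we claim no practical advantage over regularization.

The proof shows that the discrete iteration almost preserves a weighted volume, and it never compares the iterates with an exact trajectory. Several ingredients are borrowed. The vector field is Branin's. Taking steps proportional to a reciprocal condition number, and averaging over paths, comes from the complexity theory of polynomial systems [19]. The counting argument is modeled on Kac's recurrence lemma [20]. The control of minors by the volume of a shifted image is familiar for monotone maps from Alberti and Ambrosio [21].

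Section 2 describes the algorithm. Section 3 treats global convergence, local convergence, and complexity. Section 4 contains the examples.

## 2. Damped Newton Approach

### *2.1. The Algorithm Mechanism*

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{2.1}$$

where $c:\mathbb R^n\to\mathbb R^m$. Let $z=(x,\lambda)$, $N=n+m$, and $W=\nabla^2_{xx}(f+\lambda^Tc)$. The KKT map and its Jacobian are

$$F(z)=\begin{pmatrix}\nabla f(x)+\nabla c(x)\lambda\\ c(x)\end{pmatrix},\qquad K(z)=\begin{pmatrix}W&\nabla c\\ \nabla c^T&0\end{pmatrix}. \tag{2.2}$$

We work with a general map $F:\mathbb R^N\to\mathbb R^N$ and write $K=DF$ and $V=\|F\|$. Norms are Euclidean or spectral, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For (2.2), $V$ agrees with the measure of [1] up to a factor $\sqrt2$. The Newton direction $d=d(z)$ solves

$$K(z)d=-F(z). \tag{2.3}$$

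Fix a sign $\iota\in\{1,-1\}$ and put $J=\iota\det K$. The sign will be the one that makes $J$ positive at the start. For a damping parameter $\theta>0$, the step size is

$$\alpha=\frac{\theta\,\operatorname{sgn}J}{\sqrt{(1+\|d\|^2)\|K^{-1}\|_{\rm F}^2-\|K^{-T}d\|^2}}. \tag{2.4}$$

Without the subtracted term, the step would have length at most $\theta/\|K^{-1}\|$, and for small $\theta$ it could never cross a singular hypersurface. The subtraction removes the part of $K^{-1}$ that points along $d$.

We take the full step when the Kantorovich-type switching condition

$$L\|K^{-1}\|\,\|d\|\le \tfrac14 \tag{2.5}$$

holds, where $L$ is the constant in Assumption A2 below.

### *2.2. The Algorithm Analysis*

Define

$$M=(K\ \ F)\in\mathbb R^{N\times(N+1)},\qquad H=MM^T,\qquad X=-\iota\operatorname{adj}(K)F.$$

Then $(X,J)\in\ker M$ and $\|X\|^2+J^2=\det H$. For invertible $K$ this follows from $X=Jd$ and $H=K(I+dd^T)K^T$, and in general it follows by continuity in the matrix entries.

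On the open set $U=\{z:\operatorname{rank}M(z)=N\}$, put

$$\sigma=(\operatorname{tr}H^{-1})^{-1/2},\qquad (Y,a)=\sigma\,\frac{(X,J)}{\sqrt{\det H}}. \tag{2.6}$$

Set $\sigma$, $Y$, and $a$ equal to zero outside $U$. Define the weight $w=(\operatorname{tr}\operatorname{adj}H)^{1/2}$. At every point,

$$KY=-aF,\quad \|Y\|^2+a^2=\sigma^2,\quad \sigma^2w^2=\det H,\quad wY=X,\quad wa=J. \tag{2.7}$$

If $K$ is invertible, the Sherman-Morrison formula gives

$$\sigma^{-2}=\|K^{-1}\|_{\rm F}^2-\frac{\|K^{-T}d\|^2}{1+\|d\|^2}.$$

Hence (2.4) reads $\alpha=\theta a$, and $\alpha d=\theta Y$. The damped step is therefore the map

$$T_\theta(z)=z+\theta Y(z),$$

which is also defined where $K$ is singular.

### *2.3. The Algorithm*

*Algorithm 2.1.*

*Step 1.* Choose $z_0$, the sign $\iota$, and parameters $\theta_k\in(0,1/(4L)]$. Set $k=0$.

*Step 2.* If $F(z_k)=0$, stop.

*Step 3.* If $K(z_k)$ is singular, set $z_{k+1}=T_{\theta_k}(z_k)$ and go to Step 5.

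*Step 4.* Solve (2.3) for $d_k$. Take $\alpha_k=1$ if (2.5) holds, and otherwise take $\alpha_k$ from (2.4) with $\theta=\theta_k$. Set $z_{k+1}=z_k+\alpha_kd_k$.

*Step 5.* Replace $k$ by $k+1$ and return to Step 2.

*Remark 2.2.* An iteration uses one evaluation of $F$ and $K$ and $O(N^3)$ arithmetic operations. The residual may increase by $O(\theta_k^2)$. Summable allowances of this kind also appear in the line search of Li and Fukushima [22].

*Remark 2.3.* The *damped sequence* is the sequence $z_{k+1}=T_{\theta_k}(z_k)$, with

$$\alpha_k=\theta_ka(z_k),\qquad \tau_k=\sum_{j<k}\alpha_j.$$

The algorithm follows it until (2.5) first holds or a zero is found. A run that stops is regarded as constant from then on.

## 3. Convergence Analysis

### *3.1. Global Convergence*

The following assumptions hold throughout Section 3.

*Assumption A1.* The set $S$ is a bounded connected component of $\{z:V(z)<b\}$ for some $b>0$, and $R\ge\max\{1,\operatorname{diam}S\}$.

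*Assumption A2.* The map $F$ is $C^3$. The constant $L\ge1$ bounds the norms of $M$ and of its first and second derivatives along unit directions on $\Omega$, the open $1$-neighborhood of the convex hull of $S$.

For (2.1), it suffices that $f$ and $c$ be $C^4$. Since $\sigma$ is at most the smallest singular value of $M$, we have on $\Omega$

$$\sigma\le L,\qquad V\le L,\qquad w\le\sqrt N L^{N-1}. \tag{3.1}$$

**Lemma 3.1.** *On $\Omega$, the function $\sigma$ is $L$-Lipschitz and $Y$ is $2L$-Lipschitz. On $\Omega\cap U$,*

$$\|\nabla^2\log w\|\le \frac{12NL^2}{\sigma^2},\qquad \operatorname{div}Y+Y^T\nabla\log w=-Na. \tag{3.2}$$

*Proof.* We first work in $\Omega\cap U$. Primes denote derivatives along a unit direction. Let $s_i$ be the singular values of $M$, and put $p=\operatorname{tr}H^{-1}=\sigma^{-2}$. Then

$$|p'|=2|\operatorname{tr}(M'M^TH^{-2})|\le2L\sum_i s_i^{-3}\le2L\sigma^{-3},$$

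so $|\sigma'|\le L$. The unit vector $v=(Y,a)/\sigma$ spans $\ker M$. From $Mv'=-M'v$ and $v'\perp v$ we get $\|v'\|\le L/\sigma$. Thus $\|Y'\|\le2L$.

Both $\sigma$ and $Y$ tend to zero at points outside $U$. If a segment in $\Omega$ leaves $U$, we apply the derivative bounds before its first and after its last point outside $U$. This proves the Lipschitz claims.

Next put $P=H^{-1/2}H'H^{-1/2}$ and $Q=H^{-1/2}H''H^{-1/2}$. Since $\|H^{-1/2}M\|=1$,

$$\|P\|\le\frac{2L}\sigma,\qquad \|Q\|\le\frac{2L}\sigma+\frac{2L^2}{\sigma^2}\le\frac{4L^2}{\sigma^2}.$$

Differentiation gives

$$(\log\det H)''=\operatorname{tr}(Q-P^2),\quad p'=-\operatorname{tr}(H^{-1}P),\quad p''=\operatorname{tr}\big(H^{-1}(2P^2-Q)\big).$$

Hence $|(\log\det H)''|\le8NL^2/\sigma^2$ and $|(\log p)''|\le16L^2/\sigma^2$. The first part of (3.2) follows from $w^2=p\det H$.

The columns of $\operatorname{adj}(DF)$ are divergence free by Piola's identity. Therefore

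$$\operatorname{div}(wY)=\operatorname{div}X=-\iota\operatorname{tr}(\operatorname{adj}(K)K)=-NJ=-Nwa,$$

which is the second part. □

**Lemma 3.2.** *Let $0<\theta\le1/(4L)$. Then $T_\theta$ is injective on $\Omega$ and has a Lipschitz inverse. For $z\in S$, the number $\alpha=\theta a(z)$ satisfies $|\alpha|\le\theta L$, and*

$$V(z+s\theta Y(z))\le(1-s\alpha)V(z)+\tfrac12L\theta^2\sigma(z)^2\quad(0\le s\le1), \tag{3.3}$$

$$\|F(T_\theta z)-e^{-\alpha}F(z)\|\le L\theta^2\sigma(z)^2. \tag{3.4}$$

*If also $z\in U$, then $T_\theta z\in U$ and*

$$w(T_\theta z)\det DT_\theta(z)\ge w(z)\exp(-N\alpha-15NL^2\theta^2). \tag{3.5}$$

*Proof.* The map $\theta Y$ is $\frac12$-Lipschitz, which gives the first claim. By (2.7) and (3.1), both $|\alpha|$ and the step length are at most $\theta\sigma(z)\le\theta L\le\frac14$. So the step stays in $\Omega$.

Taylor's theorem and $KY=-aF$ give (3.3). Together with $|e^{-\alpha}-1+\alpha|\le\alpha^2$, they bound the left side of (3.4) by $L\theta^2(\frac12\|Y\|^2+a^2)\le L\theta^2\sigma^2$.

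If $z\in U$, then $\sigma\ge\frac34\sigma(z)>0$ along the step. By (3.2),

$$\log w(T_\theta z)\ge\log w(z)+\theta Y^T\nabla\log w-11NL^2\theta^2.$$

Since $\|\theta DY\|\le2L\theta\le\frac12$, the series for the logarithm gives

$$\log\det(I+\theta DY)\ge\theta\operatorname{div}Y-4NL^2\theta^2.$$

Adding these inequalities and using the identity in (3.2) proves (3.5). □

Consequently, as long as a damped sequence with $z_0\in U$ stays in $S$,

$$w(z_k)\det\frac{\partial z_k}{\partial z_0}\ge w(z_0)\exp\Big(-N\tau_k-15NL^2\sum_{j<k}\theta_j^2\Big). \tag{3.6}$$

No condition number appears in the error term. Lemma 3.2 also shows that preimages of null sets are null. If $K$ is nonsingular almost everywhere in $S$, then almost no damped sequence meets a singular point while it stays in $S$.

**Lemma 3.3.** *If $z_k\in S$ satisfies (2.5), then all later iterates of the algorithm lie in $S$ and satisfy (2.5). Each of these steps divides $V$ by at least $8$, and the iterates converge Q-quadratically to a zero of $F$ with nonsingular Jacobian.*

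*Proof.* This is the usual Kantorovich argument. Let $h_k=L\|K(z_k)^{-1}\|\|d_k\|\le\frac14$. Then $\|d_k\|\le\frac14$ and

$$V(z_k+sd_k)\le(1-s+\tfrac12s^2h_k)V(z_k)\quad(0\le s\le1).$$

So $z_{k+1}\in S$ and $V(z_{k+1})\le V(z_k)/8$. The perturbation lemma gives $\|K(z_{k+1})^{-1}\|\le\|K(z_k)^{-1}\|/(1-h_k)$. Since $V(z_{k+1})\le\frac L2\|d_k\|^2$, we obtain $\|d_{k+1}\|\le\|d_k\|/6$ and $h_{k+1}\le2h_k/9$.

By induction, the inverses are bounded and the iterates converge to a zero $z_*$. Finally, $\|z_{j+1}-z_*\|\le\frac L2\|K(z_j)^{-1}\|\|z_j-z_*\|^2$ for $j\ge k$. □

**Theorem 3.4.** *Suppose Assumptions A1 and A2 hold and $J>0$ almost everywhere in $S$. Let*

$$\sum_k\theta_k=\infty,\qquad \Theta:=L^3\sum_k\theta_k^2<b.$$

*Then for almost every $z_0\in S$ with $V(z_0)<b-\Theta$, Algorithm 2.1 stays in $S$, takes only steps $\alpha_kd_k$ with $0<\alpha_k\le1$, and satisfies*

$$\lim_{k\to\infty}V(z_k)=0.$$

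*Proof.* By Lemma 3.3, it suffices to treat the damped sequence. We may assume $J(z_0)>0$. By continuity $a\ge0$ on $S$. Hence (3.3) keeps $V<b$ along all steps, and the sequence stays in $S$. For almost every $z_0$, it never meets a singular point.

By (3.4), for $j\le k$,

$$V(z_k)\le e^{-(\tau_k-\tau_j)}V(z_j)+L^3\sum_{i\ge j}\theta_i^2.$$

So $V(z_k)\to0$ whenever $\tau_k\to\infty$.

Suppose $\tau_k$ stays bounded for a set of starting points of positive measure. Then there are a number $\Lambda$ and a subset $A$ of positive measure on which $\sup_k\tau_k\le\Lambda$ and $w(z_0)\ge1/\Lambda$. By (3.1) and (3.6), the Jacobian determinant of the injective map $z_0\mapsto z_k$ is at least some $c_0>0$ on $A$, for all $k$. Thus

$$\operatorname{vol}\{z_0\in A:z_k\in Z\}\le\operatorname{vol}(Z)/c_0$$

for every Borel set $Z$.

Since $a>0$ almost everywhere in $S$, there is $a_0>0$ such that $Z=\{z\in S:a(z)<a_0\}$ has volume at most $c_0\operatorname{vol}(A)/2$. It follows that

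$$\int_A\alpha_k\,dz_0\ge\tfrac12\theta_ka_0\operatorname{vol}(A).$$

Summing over $k$ contradicts $\sup_k\tau_k\le\Lambda$. □

For example, the theorem applies to every proper holomorphic map of $\mathbb C^n$ to itself, whose real Jacobian determinant is the squared modulus of the complex one.

### *3.2. Local Convergence*

**Theorem 3.5.** *Suppose Assumptions A1 and A2 hold. Let an infinite run stay in $S$ with $V(z_k)\to0$, and let $z_*$ be a limit point with $K(z_*)$ nonsingular. Then $\alpha_k=1$ for all large $k$, and $z_k\to z_*$ Q-quadratically.*

*Proof.* Along a subsequence converging to $z_*$, the inverses are bounded and $d_k\to0$. Hence (2.5) holds at some iterate, and Lemma 3.3 applies. □

For (2.1), this excludes the Maratos effect at a regular solution.

### *3.3. Iteration Complexity*

The determinant may now change sign, and it may vanish on a set of positive measure. Fix a nominal starting point $\bar z\in S$, and write $\bar F=F(\bar z)$ and $\bar V=V(\bar z)$.

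*Assumption A3.* We have $0<\bar V\le b/2$ and $J(\bar z)>0$. There is $\Delta\in(0,\bar V]$ such that $J(z)\ge0$ whenever $z\in S$ and $\|F(z)-\bar F\|\le\Delta$.

By compactness, such a $\Delta$ exists if $J>0$ at all solutions of $F(z)=\bar F$ in $S$. In particular, it exists if $\bar z$ is the only solution.

Put $\beta=\|K(\bar z)^{-1}\|$, choose $r$, and define $\rho$ and $\eta$ by

$$0<r\le\frac1{16L}\min\Big\{\frac1{N\beta},\Delta\Big\},\qquad \rho=\frac r\beta,\qquad \eta=\frac{\rho}{100NL^2\bar V}. \tag{3.7}$$

The point $z_0$ is drawn uniformly from the open ball $B_0$ with center $\bar z$ and radius $r$. The ellipsoid $E=K(\bar z)\{v:\|v\|\le r\}$ contains the ball of radius $\rho$ and lies in the ball of radius $Lr$. Note that

$$\rho\le Lr\le\Delta/16\le\bar V/16.$$

The polynomial bound uses one more assumption.

*Assumption A4.* At each point of $S$, either $K$ is symmetric or $K+K^T$ is positive semidefinite. There are $t_0\in(0,\rho/(NR)]$ and $\nu\ge1$ such that, for $0<t\le t_0$ and $\|y\|\le3\bar V/2$, the system

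$$G_t(z):=F(z)+t(z-\bar z)=y \tag{3.8}$$

has at most $\nu$ solutions in $S$ with $K(z)+tI$ nonsingular.

Every KKT matrix (2.2) is symmetric. For polynomial data, Bézout's theorem gives a finite $\nu$.

Fix $0<\epsilon\le\bar V$ and $0<\theta\le\eta$, and consider the damped sequence with $\theta_k\equiv\theta$. Define

$$g=1+\frac{\sigma^2}V,\qquad y_k=e^{\tau_k}F(z_k).$$

Let $\kappa=\kappa(z_0)$ be the first index $k$ with

$$V(z_k)\le\epsilon\qquad\text{or}\qquad\sum_{j<k}g(z_j)\ge\eta/\theta^2. \tag{3.9}$$

Since $g\ge1$, we have $\kappa\le\lceil\eta/\theta^2\rceil$.

**Lemma 3.6.** *Suppose Assumption A3 holds and $z_0\in B_0$. For every $k<\kappa$,*

$$z_k\in S\cap U,\qquad \tau_k\ge0,\qquad y_k\in\bar F+(1+1/N)E. \tag{3.10}$$

*Moreover,*

$$\sum_{k<\kappa,\ z_k\in B_0}\alpha_k\le\tfrac12. \tag{3.11}$$

*Proof.* On $B_0$ we have $|V-\bar V|\le\Delta/16$ and $\|K(\bar z)^{-1}K-I\|\le1/(16N)$. Hence

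$$B_0\subset S\cap U,\qquad J\ge J(\bar z)/2\quad\text{on }B_0. \tag{3.12}$$

Also, $y_0$ is within $Lr^2/2\le\rho/(2N)$ of $\bar F+E$. So (3.10) holds for $k=0$.

Put $u=\Delta/\bar V\le1$. If (3.10) holds at an index $j$, then $\|y_j-\bar F\|\le\Delta/8$ and $|\alpha_j|\le\theta L\le u/4$. If in addition $\tau_j\le u/2$, then

$$\|F(z_j)-\bar F\|\le\Delta/8+\tau_j\bar V\le\Delta,$$

so $\alpha_j\ge0$ by Assumption A3. Considering $\tau_j\le u/2$ and $\tau_j>u/2$ separately, we find that

$$\tau_{j+1}\ge0,\qquad\text{and}\qquad \tau_j>u/4\ \Longrightarrow\ \tau_{j+1}>u/4. \tag{3.13}$$

Now let $0<k<\kappa$, and assume (3.10) for all $j<k$. By (3.9), $\theta^2\sum_{j<k}g(z_j)<\eta$. By (3.3), the residual along the step from $z_{k-1}$ is at most

$$\big(\tfrac54+\tfrac12L\eta\big)\tfrac98\bar V<b.$$

Thus $z_k\in S$, and $z_k\in U$ by Lemma 3.2. By (3.4),

$$\|y_{j+1}-y_j\|\le e^{\alpha_j}\frac{\|y_j\|}{V(z_j)}L\theta^2\sigma(z_j)^2\le2\bar VL\theta^2g(z_j).$$

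Therefore $\|y_k-y_0\|\le2\bar VL\eta\le\rho/(2N)$. This completes the induction.

If $k<\kappa$ and $\tau_k>u/4$, then

$$V(z_k)\le e^{-u/4}\bar V+\Delta/8\le\bar V-\Delta/5+\Delta/8<\bar V-\Delta/16,$$

so $z_k\notin B_0$. By (3.13), the indices $k<\kappa$ with $\tau_k\le u/4$ form an initial segment. On it the $\alpha_k$ are nonnegative and have sum at most $u/2$. This proves (3.11). □

Put $h=\rho/(2N\bar V)$ and $q_i=e^{-ih}$. Let $i$ range over the nonnegative integers with $q_i\ge\epsilon/(2\bar V)$, and define

$$E_i=q_i\big(\bar F+(1+2/N)E\big),\qquad Z_i=S\cap F^{-1}(E_i),$$

$$\mathcal I=\sum_i\frac1{\operatorname{vol}(E_i)}\int_{Z_i}gw\,dz. \tag{3.14}$$

On $Z_i$ we have $q_i\bar V/2\le V\le2q_i\bar V$.

**Lemma 3.7.** *Under Assumption A3,*

$$\mathbb P\{V(z_\kappa)>\epsilon\}\le55\,\theta\,\mathcal I/\eta.$$

*Proof.* Let $k<\kappa$ and $i=\lfloor\tau_k/h\rfloor$. This index is in the stated range, because $e^{\tau_k}=\|y_k\|/V(z_k)\le2\bar V/\epsilon$. We have

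$$\|F(z_k)/q_i-y_k\|\le h\|y_k\|\le\rho/N,$$

so $z_k\in Z_i$. Since $Nh\le1$ and $(1+2/N)^N\le e^2$,

$$\frac{e^{N\tau_k}}{\operatorname{vol}(E)}\le\frac{e^3}{\operatorname{vol}(E_i)}. \tag{3.15}$$

The map $T_\theta^k$ is injective and $C^1$ on the open set $A_k=\{z_0\in B_0:k<\kappa\}$. Let $p_k$ be the density of $z_k$ restricted to the event $k<\kappa$. It vanishes outside $T_\theta^k(A_k)$.

For $z=T_\theta^k(z_0)$ with $z_0\in A_k$, the error term in (3.6) is at most $15NL^2\eta\le1$. By (2.7) and (3.12),

$$\operatorname{vol}(B_0)\,w(z_0)=\frac{\operatorname{vol}(B_0)J(z_0)}{a(z_0)}\ge\frac{\operatorname{vol}(E)}{2a(z_0)}.$$

A change of variables, (3.6), and (3.15) now give

$$p_k(z)\le2e^4a(z_0)\,w(z)\sum_i\frac{\mathbf 1_{Z_i}(z)}{\operatorname{vol}(E_i)}. \tag{3.16}$$

Fix $z$, and consider the finitely many $k$ for which $z=T_\theta^k(z^{(k)})$ with $z^{(k)}\in A_k$. If there are any, let $\ell$ be the largest. Injectivity of $T_\theta$ gives $z^{(k)}=T_\theta^{\ell-k}(z^{(\ell)})$. So these starting points are visits to $B_0$ of *one* damped sequence, at distinct times before its stopping index. By (3.11), $\sum_ka(z^{(k)})\le1/(2\theta)$.

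Summing (3.16) over $k$ and integrating against $g$, we obtain

$$\mathbb E\sum_{k<\kappa}g(z_k)\le e^4\,\mathcal I/\theta.$$

If $V(z_\kappa)>\epsilon$, the sum is at least $\eta/\theta^2$. Markov's inequality finishes the proof. □

It remains to bound $\mathcal I$. From here on, $C$ denotes absolute constants.

**Lemma 3.8.** *Let $K$ be a real $N\times N$ matrix that is symmetric or has $K+K^T$ positive semidefinite. For $s>0$,*

$$\det(KK^T+s^2I)^{1/2}\le\frac Cs\int_0^{N^2s}|\det(K+tI)|\,dt. \tag{3.17}$$

*Proof.* Let $K$ be symmetric. Put

$$p(\xi)=\det\big(K+\tfrac12N^2s(1+\xi)I\big),\qquad \xi_0=-1+\frac{2\sqrt{-1}}{N^2}.$$

The left side of (3.17) equals $|p(\xi_0)|$. Let $\bar p$ be the mean of $|p|$ on $[-1,1]$. In the Legendre expansion $p=\sum_{j\le N}c_jP_j$, we have $|c_j|\le(2j+1)\bar p$. Laplace's formula

$$P_j(\xi)=\frac1\pi\int_0^\pi\big(\xi+\sqrt{\xi^2-1}\cos\phi\big)^j\,d\phi$$

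gives $|P_j(\xi_0)|\le(1+5/N)^j\le e^5$. Thus $|p(\xi_0)|\le e^5(N+1)^2\bar p$, which proves (3.17).

In the other case we may assume $N\ge2$. For $t\ge s$,

$$(K+tI)(K+tI)^T\succeq KK^T+s^2I.$$

Take determinants and integrate over $[s,2s]$. □

**Lemma 3.9.** *Under Assumption A3, $\mathcal I=O(\epsilon^{-N-1})$, with a constant depending only on $N,L,R,\bar V,\rho$. If Assumption A4 also holds, then*

$$\mathcal I\le C\,\frac{\nu N^7L\bar V^3}{\rho\,t_0^2\,\epsilon}. \tag{3.18}$$

*Proof.* On $Z_i$ we have $g\le1+2L^2/(q_i\bar V)$. Also, $\operatorname{vol}(Z_i)/\operatorname{vol}(E_i)\le(R/(q_i\rho))^N$. With (3.1), summing a geometric series proves the first claim.

For the second, fix $i$ and put $s=q_it_0/N^2$, so that $s\le V$ on $Z_i$. Keeping two terms of the expansion of $\det(H+s^2I)$, and then using $H=KK^T+FF^T$, we get

$$w^2(\sigma^2+s^2)\le\det(H+s^2I)\le\Big(1+\frac{V^2}{s^2}\Big)\det(KK^T+s^2I).$$

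Moreover, $g\le(\sigma^2+s^2)^{1/2}(1/s+L/V)$. By Lemma 3.8, on $Z_i$,

$$gw\le\frac{CLV}{s^3}\int_0^{q_it_0}|\det(K+tI)|\,dt. \tag{3.19}$$

For $0<t\le q_it_0$ and $z\in S$, we have $t\|z-\bar z\|\le q_i\rho/N$. Hence

$$G_t(Z_i)\subset q_i\big(\bar F+(1+3/N)E\big).$$

This set has volume at most $e\operatorname{vol}(E_i)$ and lies in the ball $\|y\|\le3\bar V/2$. The area formula and Assumption A4 yield

$$\int_{Z_i}|\det(K+tI)|\,dz\le e\,\nu\operatorname{vol}(E_i).$$

By (3.19), the $i$th term of (3.14) is at most $C\nu N^6L\bar V/(q_it_0^2)$. Finally,

$$\sum_i\frac1{q_i}\le\frac{2\bar V}{\epsilon(1-e^{-h})}\le\frac{8N\bar V^2}{\rho\epsilon}.$$

This proves (3.18). □

**Lemma 3.10.** *Suppose Assumption A3 holds, $0<t_0\le\rho/(NR)$, and $K+tI$ is nonsingular on $S$ for all $0<t\le t_0$. Then (3.8) has at most one solution in $S$ for these $t$ and $\|y\|\le3\bar V/2$.*

*Proof.* On $\partial S$ we have $V=b$, and therefore $\|G_t\|\ge b-tR>3\bar V/2$. By homotopy invariance, the Brouwer degree of $G_t$ on $S$ at any $y$ with $\|y\|<b-tR$ equals $D:=\deg(F,S,0)$. Since $S$ is connected, $\det DG_t$ has one sign. So every such $y$ has exactly $|D|$ preimages.

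Suppose $D\ne0$, and let $S_t=\{z\in S:\|G_t(z)\|<b-tR\}$. The map $G_t$ is a proper local diffeomorphism from $S_t$ onto a ball, hence a trivial covering. Each component of $S_t$ therefore contains exactly one zero of $G_t$.

All these zeros lie in the compact set $S\cap\{V\le b/2\}$. That set is contained in a compact connected subset of $S$, which in turn lies in $S_t$ for small $t$. Thus $|D|=1$. □

The lemmas combine to give the two complexity theorems.

**Theorem 3.11.** *Suppose Assumptions A1–A3 hold. Let $0<\epsilon\le\bar V$ and $0<\delta<1$, and draw $z_0$ uniformly from $B_0$, with $r$ as in (3.7).*

*(i) If Assumption A4 holds, there is a constant parameter $\theta_k\equiv\theta$, depending only on the quantities in (3.20), for which Algorithm 2.1 reaches $V(z_k)\le\epsilon$ with probability at least $1-\delta$ within*

$$C\,\frac{\nu^2N^{15}L^4\bar V^7}{\rho^3\,t_0^4\,\delta^2\epsilon^2} \tag{3.20}$$

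*iterations.*

*(ii) Without Assumption A4, a suitable constant parameter gives the same conclusion within $O(\delta^{-2}\epsilon^{-2N-2})$ iterations. The implied constant depends only on $N,L,R,\bar V,\rho$.*

*Proof.* Let $\mathcal Q$ be the relevant bound on $\mathcal I$ from Lemma 3.9, with its constant chosen so that $\mathcal Q\ge\bar V/\epsilon$. In (3.18) any $C\ge1$ ensures this, since $t_0\le\rho\le\bar V\le L$. Take

$$\theta=\frac{\delta\eta}{55\mathcal Q}.$$

By Lemma 3.7, with probability at least $1-\delta$, the damped sequence reaches $V\le\epsilon$ at the index $\kappa\le\lceil55^2\mathcal Q^2/(\delta^2\eta)\rceil$.

If the algorithm switches to full steps before $\kappa$, it does so at a point of $S$ with $V\le2\bar V$. By Lemma 3.3, it then needs at most $\lceil\log_8(2\bar V/\epsilon)\rceil$ further steps. The total is at most $C\mathcal Q^2/(\delta^2\eta)$. Substituting $\eta$ and $\mathcal Q$ gives both bounds. □

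**Theorem 3.12.** *Suppose Assumptions A1 and A2 hold, $\bar z\in S$, $K(\bar z)$ is nonsingular, $0<\epsilon\le V(\bar z)\le b/2$, and $0<\delta<1$. Suppose also that one of the following holds on $S$.*

*(a) $K+K^T$ is positive semidefinite, as it is for monotone $F$. In this case take $\iota=1$.*

*(b) $F$ is the KKT map (2.2), $\|\nabla c\,\mu\|\ge\gamma\|\mu\|$ for all $\mu\in\mathbb R^m$ and some $\gamma>0$, and $W$ is positive semidefinite on $\ker\nabla c^T$. In this case take $\iota=(-1)^m$.*

*Then Theorem 3.11(i) applies with $\Delta=\bar V$ and $\nu=1$, and all step sizes taken in Step 4 at points of $S$ lie in $(0,1]$. With the largest $r$ allowed by (3.7), the iteration bound is polynomial in*

$$N,\quad L,\quad R,\quad \|K(\bar z)^{-1}\|,\quad 1/\epsilon,\quad 1/\delta,$$

*and, in case (b), $1/\gamma$.*

*Proof.* In case (a), $K+tI$ is nonsingular for all $t>0$, and so $\det K\ge0$. Take $t_0=\rho/(NR)$.

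In case (b), the quadratic form of $K$ is nonnegative on the $n$-dimensional space $\ker\nabla c^T\times\mathbb R^m$. On the $m$-dimensional space of vectors $v=(-\nabla c\,\mu/L,\ \mu)$,

$$v^TKv\le-\frac{\|\nabla c\,\mu\|^2}L\le-\frac{\gamma^2}{2L}\|v\|^2.$$

By the Courant-Fischer theorem, $K$ has $n$ nonnegative eigenvalues and $m$ eigenvalues at most $-\gamma^2/(2L)$. Hence $J\ge0$, and $K+tI$ is nonsingular for

$$0<t\le t_0:=\min\{\rho/(NR),\ \gamma^2/(4L)\}.$$

In both cases Assumption A3 holds with $\Delta=\bar V$, and Lemma 3.10 gives Assumption A4 with $\nu=1$. The step sizes are positive because $J\ge0$. The last claim follows from (3.7), (3.20), and $\epsilon\le\bar V\le L$. □

## 4. Examples

We first show that increases of the residual cannot be avoided in Theorems 3.4 and 3.12(a). Consider

$$F(x,y)=(x^3+1,\ y+x^2). \tag{4.1}$$

This map is a homeomorphism of $\mathbb R^2$, and $\det K=3x^2$. Its only zero $(-1,-1)$ is nondegenerate. It is not a KKT map, but it is monotone, because

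$$\xi^TK\xi=2x^2\xi_1^2+(x\xi_1+\xi_2)^2.$$

Both theorems apply to it for every level $b$.

**Theorem 4.1.** *For (4.1), let $0<x_0<1/50$ and $5<y_0+x_0^2<6$. Let $z_{k+1}=z_k+\alpha_kd_k$ with arbitrary real $\alpha_k$ such that $V(z_{k+1})\le V(z_k)$. Then $x_k>0$ and $V(z_k)>4$ for all $k$.*

*Proof.* Write $F=(u,v)$. We prove by induction that $0<x_k\le x_0$ and $4<v_k<7$. At such a point $1<u<2$. With $s=\alpha u/(3x^2)$, the step gives

$$x^+=x-s,\qquad v^+=(1-\alpha)v+s^2.$$

If $\alpha<0$, both $u$ and $v$ increase, which is not allowed.

Suppose $s\ge x$. Then $\alpha v\le21x^2s\le s^2/2$, so

$$(v^+)^2-v^2\ge vs^2>4s^2.$$

On the other hand, $u-u^+=x^3+(s-x)^3\le s^3$, so

$$u^2-(u^+)^2\le\min\{2us^3,u^2\}\le4s^2.$$

Again $V$ increases.

Hence $0\le s<x$, and $0\le\alpha_k\le3x_0^2(x_k-x_{k+1})$. The step sizes used so far have sum at most $3x_0^3$. Therefore $v_{k+1}\ge(1-3x_0^3)v_0>4$. Also $v_{k+1}\le V(z_0)<7$, which completes the induction. □

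*Example 4.2.* Theorem 3.12(b) covers nonlinear constraints with a singular hypersurface between the start and the solution. Take

$$f=\tfrac14x_1^4+x_1,\qquad c=x_2+\tfrac1{80}x_1^4,\qquad b=10.$$

Then $F=\big((1+\lambda/20)x_1^3+1,\ \lambda,\ c\big)$ maps $S=\{V<10\}$ homeomorphically onto a ball. On $S$ the matrix $W=\operatorname{diag}(3(1+\lambda/20)x_1^2,\,0)$ is positive semidefinite, and we may take $\gamma=1$. The matrix $K$ is singular on the hyperplane $x_1=0$. This hyperplane separates every start with $x_1>0$ from the solution, where $x_1=-1$.

*Example 4.3.* The exceptional null set in Theorem 3.4 cannot be removed. For $F(\zeta)=\zeta^2+1$ on $\mathbb C\cong\mathbb R^2$, a real starting point produces real iterates for all real step sizes.

*Example 4.4.* The sign conditions cannot simply be dropped. Let $F:\mathbb R^2\to\mathbb R^2$ be smooth, equal to the identity near the origin, and given by

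$$F(z)=(2\|z\|+z^{1})\,(1,\|z\|)\qquad\text{for }z=(z^1,z^2),\ \|z\|\ge1.$$

This map is proper and has a nondegenerate zero. Outside the unit disk, $\det K$ has the sign of $z^2$, and $F_2/F_1=\|z\|$. By (2.3), the derivative of $F_2/F_1$ along $d$ vanishes, so $z^Td=0$. No step along a Newton direction decreases $\|z\|$. Hence no sequence of such steps from outside the disk approaches a zero.

## References

[1] M. Liu, X. Li, and Q. Wu, "A filter algorithm with inexact line search," *Mathematical Problems in Engineering*, vol. 2012, Article ID 349178, 2012.

[2] R. Fletcher and S. Leyffer, "Nonlinear programming without a penalty function," *Mathematical Programming*, vol. 91, pp. 239–269, 2002.

[3] M. J. D. Powell, "A hybrid method for nonlinear equations," in *Numerical Methods for Nonlinear Algebraic Equations*, P. Rabinowitz, Ed., pp. 87–114, Gordon and Breach, 1970.

[4] R. H. Byrd, M. Marazzi, and J. Nocedal, "On the convergence of Newton iterations to non-stationary points," *Mathematical Programming*, vol. 99, pp. 127–148, 2004.

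[5] W. F. Mascarenhas, "Newton's iterates can converge to non-stationary points," *Mathematical Programming*, vol. 112, pp. 327–334, 2008.

[6] F. Jarre and Ph. L. Toint, "Simple examples for the failure of Newton's method with line search for strictly convex minimization," *Mathematical Programming*, vol. 158, pp. 23–34, 2016.

[7] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[8] B. Polyak and A. Tremba, "New versions of Newton method: step-size choice, convergence domain and under-determined equations," *Optimization Methods and Software*, vol. 35, pp. 1272–1303, 2020.

[9] S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, and M. Takáč, "A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate," in *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[10] R. D. C. Monteiro and B. F. Svaiter, "Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems," *SIAM Journal on Optimization*, vol. 22, pp. 914–935, 2012.

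[11] K. Mishchenko, "Regularized Newton method with global $O(1/k^2)$ convergence," *SIAM Journal on Optimization*, vol. 33, pp. 1440–1462, 2023.

[12] R. Möller, "Exploring an alternative line-search method for Lagrange-Newton optimization," arXiv:2601.08431, 2026.

[13] F. H. Branin, "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM Journal of Research and Development*, vol. 16, pp. 504–522, 1972.

[14] S. Smale, "A convergent process of price adjustment and global Newton methods," *Journal of Mathematical Economics*, vol. 3, pp. 107–120, 1976.

[15] M. W. Hirsch and S. Smale, "On algorithms for solving $f(x)=0$," *Communications on Pure and Applied Mathematics*, vol. 32, pp. 281–312, 1979.

[16] M. Shub and S. Smale, "On the existence of generally convergent algorithms," *Journal of Complexity*, vol. 2, pp. 2–11, 1986.

[17] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, 1990.

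[18] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, pp. 385–463, 2004.

[19] P. Bürgisser and F. Cucker, *Condition: The Geometry of Numerical Algorithms*, Springer, 2013.

[20] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bulletin of the American Mathematical Society*, vol. 53, pp. 1002–1010, 1947.

[21] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Mathematische Zeitschrift*, vol. 230, pp. 259–316, 1999.

[22] D.-H. Li and M. Fukushima, "A derivative-free line search and global convergence of Broyden-like method for nonlinear equations," *Optimization Methods and Software*, vol. 13, pp. 181–201, 2000.
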